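# Structured Variational Inference in State-Space Models without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variational inference keeps the hidden states of a state-space model dependent on one another and makes them independent of the static parameters. Wang, Yang, Pati and Bhattacharya (2022) bounded its averaged Rényi risk for temperatures $\alpha<1$. In linear Gaussian models, their rates require a transition matrix of spectral radius at most one. We sharpen their general bound by subtracting a cost that every variational solution must pay, and we extend it to $\alpha=1$. The new bound determines the limiting risk in linear Gaussian models at every true parameter, with no stability, observability or identifiability assumption. With probability at least $1-n^{-s}$, for any fixed $s$, the risk equals $\Delta+O(\log n/n)$, where $\Delta$ is an explicit function of the Jordan structure of the observable dynamics. The constant $\Delta$ vanishes exactly when no explosive eigenvalue of those dynamics has two independent eigenvectors. In particular, the rate $\log n/n$ holds in every model with scalar observations.

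## 1 Introduction

Variational inference (VI) replaces a posterior distribution by the best approximation in a tractable family. Frequentist guarantees for it are now available in many models (Alquier & Ridgway, 2020; Yang *et al.*, 2020; Zhang & Gao, 2020). For independent observations, the theory extends to normal approximations (Han & Yang, 2019) and to parametric risk bounds without logarithmic factors (Khribch & Alquier, 2024).

Dependent data are more delicate. In state-space models (SSMs), a poor approximation of the hidden states can make VI inconsistent (Wang & Titterington, 2004; Frazier *et al.*, 2023). Banerjee *et al.* (2021) treat observed Markov chains and Gassiat & Le Corff (2023) treat SSMs, both under mixing conditions.

The work closest to ours is Wang *et al.* (2022), who study the structured family of Barber & Chiappa (2007). Their Theorem 1 bounds the risk through the prior mass of Kullback–Leibler (KL) neighborhoods whose size is governed by two blow-up functions. In a linear Gaussian SSM (LGSSM) with spectral radius at most one, it gives the rate $\log n/n$ with probability $1-O(1/\log n)$ for $\alpha<1$. For explosive dynamics, they show that the blow-up functions grow exponentially, and the behavior of the risk is left undetermined.

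Explosive dynamics are better understood when the states are observed. Nielsen (2008) and Phillips & Magdalinos (2013) showed that least squares is inconsistent when an explosive eigenvalue has geometric multiplicity above one. Faradonbeh *et al.* (2018) and Sarkar & Rakhlin (2019) give finite-sample bounds when this does not occur. The multiplicity condition below originates in that literature.

This article makes two contributions. Theorem 1 strengthens the general risk bound of Wang *et al.* (2022) by a compensation term and covers ordinary VI, that is, $\alpha=1$. Theorem 2 uses it to compute the risk in every LGSSM up to an error of order $\log n/n$. In explosive models, both the optimal variational objective and the compensation are of order $n$, and they cancel up to $O(\log n)$. We use the same procedure and priors as Wang *et al.* (2022).

### 1.1 Notation

We write $D(p\|q)$ for the KL divergence and $D_\beta(p\|q)=(\beta-1)^{-1}\log\int p^\beta q^{1-\beta}$ for the Rényi divergence of order $\beta\in(0,1)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. An eigenvalue is *explosive* if its modulus exceeds one.

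## 2 Background

### 2.1 State-Space Models

An SSM consists of a hidden Markov chain $X^n=(X_1,\dots,X_n)$ and conditionally independent observations $Y^n$, where $Y_t$ depends only on $X_t$. Its static parameter $\theta\in\Theta$ has prior $\Pi$. We denote the joint density by $p_\theta(x^n,y^n)$ and the marginal density of $Y^n$ by $p_\theta^{(n)}$.

The LGSSM has $X_t\in\mathbb R^d$, $Y_t\in\mathbb R^m$, $X_0=0$ and

$$X_t\mid X_{t-1}\sim\mathcal N(AX_{t-1},Q),\qquad Y_t\mid X_t\sim\mathcal N(BX_t,R). \tag{1}$$

All of $\theta=(A,B,Q,R)$ is unknown, and $Q,R$ are diagonal and positive definite. Under the prior, the coordinates of $\theta$ are independent. The entries of $A,B$ are Gaussian, and the diagonal entries of $Q,R$ are inverse-gamma.

### 2.2 Variational Inference in State-Space Models

Let the data be generated under $\theta^*$. For a distribution $q_X$ of the hidden path, put

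$$\ell(\theta)=\log\frac{p^{(n)}_\theta(Y^n)}{p^{(n)}_{\theta^*}(Y^n)},\qquad \widehat\ell(\theta;q_X)=\ell(\theta)-D\big(q_X\,\|\,p_\theta(\cdot\mid Y^n)\big).$$

Structured VI at temperature $\alpha\in(0,1]$ minimizes

$$J(q)=-\alpha\int\widehat\ell(\theta;q_X)\,q_\theta(d\theta)+D(q_\theta\|\Pi) \tag{2}$$

over products $q=q_\theta\otimes q_X$. We set $J(q)=\infty$ if $D(q_\theta\|\Pi)=\infty$. In the notation of Wang *et al.* (2022), $J=\alpha\Psi_{n,\alpha}$. The true parameter enters only through an additive constant.

Let $\mathcal Q$ be the family of all such products. For LGSSMs, we also allow any subfamily containing all products in which the coordinates of $\theta$ are independent and $q_X$ is a Gaussian Markov chain. Write $J^*=\inf_{\mathcal Q}J$. Throughout, $\widehat q$ denotes any member of $\mathcal Q$ with $J(\widehat q)\le J^*+\log n$, for example an exact minimizer.

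## 3 Variational Risk Bounds for State-Space Models

Define

$$\mathcal D_\beta(\theta)=D_\beta\big(p^{(n)}_\theta\|p^{(n)}_{\theta^*}\big),\qquad D^{(n)}_\beta(\theta,\theta^*)=\mathcal D_\beta(\theta)/n.$$

The variational risk is $\int D_\beta^{(n)}(\theta,\theta^*)\,\widehat q_\theta(d\theta)$. Wang *et al.* (2022) take $\beta=\alpha$.

For a nonrandom measurable loss $L:\Theta\to[0,\infty)$, define the *compensation*

$$\Lambda_n(L)=-\log\,\sup_{q_X}\int\exp\big\{\alpha\widehat\ell(\theta;q_X)+L(\theta)\big\}\,\Pi(d\theta).$$

The supremum is outside the integral, so one distribution of the hidden path must serve all parameter values. This is why $\Lambda_n(L)$ can be large.

**Theorem 1.** *Consider any SSM and any $\alpha\in(0,1]$.*

*(a) Almost surely, every product $q$ with $J(q)<\infty$ satisfies*

$$\int L\,dq_\theta\le J(q)-\Lambda_n(L). \tag{3}$$

*(b) If $\alpha<1$, $L=(1-\alpha)\mathcal D_\alpha$ and $\zeta\in(0,1)$, then $\Lambda_n(L)\ge-\log(1/\zeta)$ with probability at least $1-\zeta$.*

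*(c) Suppose $L\le(1-\alpha/2)\mathcal D_{\alpha/2}+\gamma$ for a number $\gamma$. Fix a set $\Theta_n\subseteq\Theta$, numbers $\tau,H,r$, and a function $u$ on $\Theta_n^c$ with $\int_{\Theta_n^c}e^{\alpha u/2}d\Pi\le e^{-\alpha\tau/2}$. Suppose that on an event $\mathcal E$:*

- *(C1) $\Pi\{\theta\in\Theta_n:\widehat\ell(\theta;q_X)\ge-\tau\}\le e^{-H}$ for every $q_X$;*
- *(C2) $\alpha\ell(\theta)+L(\theta)\le r$ for every $\theta\in\Theta_n$ with $\ell(\theta)\ge-\tau$;*
- *(C3) $\ell\le u$ on $\Theta_n^c$.*

*Then, with probability at least $\mathbb P(\mathcal E)-2e^{\gamma+H-r-\alpha\tau/2}$, every product $q$ satisfies*

$$\int L\,dq_\theta\le J(q)-H+r+\log2. \tag{4}$$

Parts (a) and (b) recover Theorem 3.1 of Yang *et al.* (2020), which for an exact minimizer reads

$$\int D_\alpha^{(n)}(\theta,\theta^*)\,\widehat q_\theta(d\theta)\le\frac{J^*+\log(1/\zeta)}{n(1-\alpha)}. \tag{5}$$

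Theorem 1 of Wang *et al.* (2022) is obtained by inserting an upper bound for $J^*$ into (5). Any such bound can be inserted into (3) instead, with no loss.

Part (c) quantifies the gain. The prior cost of a neighborhood of the truth is offset by $H$, a prior cost paid by every solution that fits the data. Comparing prior masses in this way is in the spirit of Ghosal *et al.* (2000, Theorem 2.4) and of localization (Catoni, 2007). Here the comparison concerns the parameters compatible with one fixed $q_X$.

To state the result for LGSSMs, let $A_o$ be the map induced by $A^*$ on the observable quotient

$$\mathbb R^d\Big/\bigcap_{j\ge0}\ker\big(B^*(A^*)^j\big).$$

For each distinct complex eigenvalue $\lambda$ of $A_o$, let $\nu_\lambda$ be its algebraic multiplicity and $j_\lambda$ the size of its largest Jordan block. Put

$$h=\sum_{|\lambda|>1}j_\lambda\log|\lambda|,\qquad \Delta=\sum_{|\lambda|>1}(\nu_\lambda-j_\lambda)\log|\lambda|. \tag{6}$$

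**Theorem 2.** *Consider model (1) with any $\theta^*$. Fix $\alpha\in(0,1]$, $\beta\in(0,1)$ and $s>0$. There are constants $C,n_0$ such that, for $n\ge n_0$, the following two statements hold with probability at least $1-n^{-s}$:*

$$\int\big|D_\beta^{(n)}(\theta,\theta^*)-\Delta\big|\,q_\theta(d\theta)\le C\,\frac{\log n+J(q)-J^*}{n}\quad\text{for all }q\in\mathcal Q, \tag{7}$$

$$\big|J^*-n\{(d+m)h-\alpha\Delta\}\big|\le C\log n. \tag{8}$$

*In particular, the variational risk of $\widehat q$ is $\Delta+O(\log n/n)$.*

The limit depends on neither $\alpha$ nor $\beta$. Since $\Delta\le(d-1)h$, equation (8) also shows that the right side of (5) stays bounded away from zero whenever $h>0$. Thus no choice of neighborhoods or blow-up functions can prove consistency through (5) when the observed process is explosive.

## 4 Applications to Concrete State-Space Models

The rates and finite-sample bounds in this section hold for all large $n$ with probability at least $1-n^{-s}$.

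### 4.1 Risk Bound in Scalar LGSSMs

**Corollary 1.** *Let $d=m=1$ and $(A,B)=(a,b)$. For all $a^*,b^*\in\mathbb R$,*

$$\int D_\beta^{(n)}(\theta,\theta^*)\,\widehat q_\theta(d\theta)\le\frac{C\log n}{n}.$$

*If $|a^*|>1$ and $b^*\ne0$, then also $\widehat q_\theta\{|a-a^*|>n^C|a^*|^{-n}\}\le C/n$.*

This removes the restrictions $|a^*|\le1$ and $\alpha<1$ from Corollary 1 of Wang *et al.* (2022), and makes the failure probability polynomially small.

### 4.2 Risk Bound in Multivariate LGSSMs

**Corollary 2.** *The variational risk converges almost surely to $\Delta$. It converges to zero if and only if every explosive eigenvalue of $A_o$ has geometric multiplicity one, and it is then $O(\log n/n)$. This is the case if $A^*$ has spectral radius at most one, if $A^*$ has distinct eigenvalues, or if $m=1$.*

For an example of failure, take $m=d\ge2$, $B^*=I$ and $A^*=\rho I$ with $\rho>1$. The risk converges to $(d-1)\log\rho$. Even in such cases, the explosive eigenvalues are located exponentially fast.

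**Corollary 3.** *For every $\theta^*$ and every explosive eigenvalue $\lambda$ of $A_o$,*

$$\widehat q_\theta\big\{|\det(\lambda I-A)|>n^C(1+\|A\|)^d|\lambda|^{-n}\big\}\le C/n.$$

## 5 Comments on Implementation

Theorem 2 concerns the usual objective and requires no knowledge of the spectrum of $A^*$. By (7), any algorithm that reaches an objective gap of $o(n)$ has limiting risk $\Delta$. We do not show that coordinate ascent reaches such a gap.

Equation (8) is relevant when evidence lower bounds are compared across latent dimensions. Adding an idle latent coordinate raises $J^*$ by $nh+O(\log n)$, although the limiting risk is unchanged.

## 6 Proof Sketch of Theorem 2

Complete proofs are in the supplement. We apply Theorem 1(c) with $\tau=n\log n$ and use three estimates.

First, a distribution $q_X$ that fits explosive data must have a second-moment matrix with determinant at least $e^{2nh}$, up to polynomial factors. Each of the $d+m$ rows of $(A,B)$ then costs a factor $e^{-nh}$ in prior mass. This gives $H=n(d+m)h-O(\log n)$ (Lemma 3).

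Second, we add the true explosive directions to each candidate covariance matrix. The enlarged family has polynomial covering numbers, and time invariance limits the likelihood lost in the enlargement. This gives (Lemma 4)

$$\ell(\theta)\le n\Delta-c\,|\mathcal D_\beta(\theta)-n\Delta|+O(\log n).$$

Third, one trajectory explodes only within a cyclic subspace. A Doob transform stabilizes the remaining explosive directions and gains $n\Delta$ in log-likelihood. This gives $J^*\le n(d+m)h-\alpha n\Delta+O(\log n)$ (Lemma 5). All terms of order $n$ then cancel in (4).

## 7 Discussions

Exponential growth of the blow-up functions does not by itself obstruct structured VI. In LGSSMs, the only obstruction is an explosive eigenvalue of $A_o$ with several Jordan blocks, and (6) measures its effect exactly.

Our constants depend on $\theta^*$. Unlike Wang *et al.* (2022), we do not display their dependence on the dimensions, and we do not claim that the factor $\log n$ is necessary. Verifying (C1) and (C2) for nonlinear explosive models is a natural next step.

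# Supplementary Material

We use three known results.

- **Donsker–Varadhan inequality.** For probability measures $p,q$, we have $\int g\,dq\le D(q\|p)+\log\int e^g\,dp$.
- **Small-ball inequality** (Carbery & Wright, 2001). If $f$ is a nonzero polynomial of degree at most $k$ and $Z$ is a fixed nondegenerate Gaussian vector, then $\mathbb P(|f(Z)|\le\epsilon)\le C_f\,\epsilon^{1/k}$.
- **Sign-pattern bound** (Warren, 1968; in this form, Goldberg & Jerrum, 1995). Any $l\ge p$ real polynomials of degree at most $\delta$ in $p$ variables realize at most $(8e\delta l/p)^p$ sign vectors in $\{-1,0,1\}^l$.

## A Proof of Theorem 1

(a) By Fubini's theorem, $\int e^\ell d\Pi<\infty$ almost surely. Hence $\widehat\ell$ is $q_\theta$-integrable whenever $J(q)<\infty$. Apply the Donsker–Varadhan inequality to $g=\alpha\widehat\ell+L$.

(b) We have $\widehat\ell\le\ell$ and $\mathbb E\exp\{\alpha\ell(\theta)+(1-\alpha)\mathcal D_\alpha(\theta)\}=1$. Integrate over $\Pi$ and apply Markov's inequality.

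(c) Let $S(q_X)$ be the set in (C1). On $\mathcal E$, conditions (C1) and (C2) give

$$\int_{S(q_X)}e^{\alpha\widehat\ell+L}\,d\Pi\le e^{r-H}.$$

Extend $u$ by setting $u=-\tau$ on $\Theta_n$. Outside $S(q_X)$, we have $\widehat\ell\le\min(\ell,u)\le(\ell+u)/2$. The remaining integral is therefore at most

$$I_n=\int e^{\alpha u/2}\,e^{\alpha\ell/2+L}\,d\Pi,$$

which does not depend on $q_X$. The assumption on $L$ gives

$$\mathbb EI_n\le e^\gamma\int e^{\alpha u/2}d\Pi\le2e^{\gamma-\alpha\tau/2}.$$

Thus $I_n\le e^{r-H}$ outside an event of probability at most $2e^{\gamma+H-r-\alpha\tau/2}$. When this bound and $\mathcal E$ both hold, $\Lambda_n(L)\ge H-r-\log2$, and (a) gives (4). ∎

## B Preliminaries for LGSSMs

From now on, $C$ denotes a nonrandom constant that may change between occurrences. It depends only on $\theta^*$, the dimensions, the prior, $\alpha$, $\beta$ and $s$. We take $n$ large, so constant factors can be absorbed into $n^C$. Empty matrix blocks are allowed and have determinant one.

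Let $N=nm$, regard $Y=Y^n$ as a vector in $\mathbb R^N$, and let $\Gamma_\theta$ be its covariance under $\theta$. Put

$$\Gamma_*=\Gamma_{\theta^*},\qquad \|y\|_\theta^2=y^T\Gamma_\theta^{-1}y,\qquad \tau=n\log n,$$

$$\Theta_n=\{\theta:\|Q^{-1}\|\le n^2,\ \|R^{-1}\|\le n^2\}.$$

On $\Theta_n$, we have $\Gamma_\theta\succeq n^{-2}I$ and hence $\|y\|_\theta\le n|y|$.

**A convenient realization.** Replace the true system by its observable quotient, and restore dimension $d$ by adding independent, unobserved white-noise coordinates. This preserves the law of $Y$ and the map $A_o$. After a linear change of state coordinates, we may write

$$A^*=\operatorname{diag}(F,A_s),\qquad B^*=(B_e,B_s),\qquad F=\operatorname{diag}(F_0,F_1).$$

Here $F$ is $k\times k$ with only explosive eigenvalues, $A_s$ has spectral radius at most one, and $(F,B_e)$ is observable.

By the rational canonical form, we may arrange that the $k_0\times k_0$ block $F_0$ has a cyclic vector $v_0$, and that its characteristic polynomial is the minimal polynomial of $F$. Consequently,

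$$|\det F_0|=e^h,\qquad |\det F_1|=e^\Delta,$$

and $V_0=[v_0,F_0^{-1}v_0,\dots,F_0^{-(k_0-1)}v_0]$ is invertible.

The covariance $Q^*$ of this realization is positive definite but need not be diagonal. The definitions of $p_\theta$, $\ell$ and $\widehat\ell$ still make sense for such parameters.

**The explosive direction.** Let $W_t$, $t\ge1$, be the true state noises, and let the superscript $e$ denote the first $k$ coordinates. As in the classical analysis of explosive autoregressions (Anderson, 1959), define

$$Z=\sum_{t\ge1}F^{-t}W_t^e,\qquad \bar X_t=(F^tZ,0)\in\mathbb R^d.$$

The vector $Z$ is nondegenerate Gaussian. Define $\mathcal O:\mathbb R^k\to\mathbb R^N$ by $\mathcal Oz=(B_eF^tz)_{t=1}^n$, and put $U=Y-\mathcal OZ$.

Let $z_0=(v_0,0)\in\mathbb R^k$. For $z\in\mathbb R^k$, define a linear map $T_z$ on $\mathbb R^k$ by

$$T_z\,g(F)z_0=g(F)z\quad\text{for all polynomials }g,\qquad T_z(0,v)=(0,v).$$

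This is well defined because $g(F)z_0=0$ implies $g(F)=0$. The map $T_z$ commutes with $F$, is affine in $z$, and satisfies $T_{z_0}=I$. In particular,

$$F^tZ=T_Z(F_0^tv_0,0)\qquad\text{for all }t\in\mathbb Z. \tag{S1}$$

Let $q^*=p_{\theta^*}(\cdot\mid Y)$. In expectations over a path $x\sim q_X$, both $Y$ and $Z$ are held fixed, and $x_0=0$.

**Lemma 1.** *We have*

$$n^{-C}\Gamma_*\preceq I+\mathcal O\mathcal O^T\preceq n^C\Gamma_*. \tag{S2}$$

*Moreover, on an event $\mathcal E_0$ of probability at least $1-n^{-s-1}$,*

$$|\Gamma_*^{-1/2}Y|^2\le2N,\qquad \log p_{\theta^*}^{(n)}(Y)\ge-C\tau, \tag{S3}$$

$$|Z|+|U|+\|T_Z\|+\|T_Z^{-1}\|\le n^C, \tag{S4}$$

$$\sum_{t=1}^n\mathbb E_{q^*}|x_t-\bar X_t|^2\le n^C,\qquad \mathbb E_{q^*}|x_n^e-F^nZ|^2\le C\log n. \tag{S5}$$

*Proof.* The vector $X_t^e-F^tZ=-\sum_{j>t}F^{t-j}W_j^e$ has bounded covariance. The other coordinates of $X_t$ have covariance of polynomial size. Hence $\operatorname{Cov}(U)\preceq n^CI$.

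Apply $\operatorname{Cov}(\xi+\xi')\preceq2\operatorname{Cov}(\xi)+2\operatorname{Cov}(\xi')$ to $Y=\mathcal OZ+U$ and to $\mathcal OZ=Y-U$. Together with $\Gamma_*\succeq I_n\otimes R^*$, this proves (S2). Since $\|\mathcal O\|\le e^{Cn}$,

$$\log\det\Gamma_*\le CN\log n+\log\det(I_k+\mathcal O^T\mathcal O)\le C\tau.$$

A chi-square tail bound now gives (S3).

Gaussian tails control the first three terms of (S4). The polynomial $\det T_z$ is nonzero, because it equals one at $z_0$. The small-ball inequality gives $|\det T_Z|\ge n^{-C}$ with the required probability, and Cramer's rule then controls $T_Z^{-1}$.

For $t\ge d$, observability expresses the observable part of $X_t$ as a fixed linear function of the observations and noises at times $t-d+1,\dots,t$. The added coordinates are white noise. Hence $\operatorname{Cov}(X_t\mid Y)\preceq CI$ for all $t\le n$, the case $t<d$ being immediate. Finally,

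$$\mathbb E_{q^*}|x_t-\bar X_t|^2=\operatorname{tr}\operatorname{Cov}(X_t\mid Y)+\big|(\mathbb E[X_t\mid Y]-X_t)+(X_t-\bar X_t)\big|^2.$$

The vector on the right is centered Gaussian. Its covariance is at most $n^CI$, and the covariance of its first $k$ coordinates is at most $CI$. Gaussian tails, applied to this identity and to its restriction to those coordinates, give (S5). ∎

## C Upper Bound on the Prior Mass

For a path distribution $q_X$, put

$$M=\sum_{t=1}^{n-1}\mathbb E_{q_X}x_tx_t^T,$$

$$\mathcal R(\theta;q_X)=\mathbb E_{q_X}\sum_{t=1}^n\Big(|Q^{-1/2}(x_t-Ax_{t-1})|^2+|R^{-1/2}(Y_t-Bx_t)|^2\Big).$$

**Lemma 2.** *On $\mathcal E_0$, the following statements hold for every $\theta\in\Theta_n$ and every $q_X$.*

*(a) If $\ell(\theta)\ge-\tau$, then $\|Y\|_\theta^2\le C\tau$ and $\|R\|+\sum_{j=0}^{d-1}\|BA^jQ^{1/2}\|\le n^C$.*

*(b) If $\widehat\ell(\theta;q_X)\ge-\tau$, then $\mathcal R(\theta;q_X)\le C\tau$ and $M\succeq n^{-C}Q$. In addition,*

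$$\mathbb E_{q_X}|Y_{t+i}-BA^ix_t|^2\le n^C\qquad(0\le i\le d,\ 1\le t\le n-i). \tag{S6}$$

*Proof.* (a) By (S3), $\log\det\Gamma_\theta+\|Y\|_\theta^2\le C\tau$. Since $\log\det\Gamma_\theta\ge-2N\log n$, each of the two terms is at most $C\tau$.

Let $\Gamma^{[d]}$ be the covariance of $(Y_1,\dots,Y_d)$ under $\theta$. Split the observations into blocks of length $d$. The covariance of a block given the earlier observations dominates its covariance given also the preceding state, which is $\Gamma^{[d]}$. Each leftover observation has conditional covariance at least $R$. Therefore,

$$\lfloor n/d\rfloor\log\det\Gamma^{[d]}\le\log\det\Gamma_\theta+C\log n\le C\tau.$$

As $\Gamma^{[d]}\succeq n^{-2}I$, it follows that $\|\Gamma^{[d]}\|\le n^C$. Its last diagonal block is $R+\sum_{j<d}BA^jQ(BA^j)^T$, which proves (a).

(b) Let $p_\theta^X$ be the law of the hidden chain. Then

$$-\widehat\ell(\theta;q_X)-\log p^{(n)}_{\theta^*}(Y)=D(q_X\|p_\theta^X)+\frac n2\log\det(2\pi R)+\frac12\mathbb E_{q_X}\sum_t|R^{-1/2}(Y_t-Bx_t)|^2.$$

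The left side is at most $C\tau$, and the determinant term is at least $-C\tau$. Hence both nonnegative terms are at most $C\tau$.

Under $p_\theta^X$, the sum $\sum_t|Q^{-1/2}(x_t-Ax_{t-1})|^2$ has the $\chi^2_{nd}$ distribution, and $\mathbb Ee^{\chi^2_{nd}/4}=2^{nd/2}$. The Donsker–Varadhan inequality bounds its $q_X$-expectation by $C\tau$. This proves the bound on $\mathcal R$, and shows that $M$ is finite.

Fix a unit vector $v$ and $\kappa>0$. Under $p_\theta^X$, the variable $v^TQ^{-1/2}x_t$ is conditionally normal with variance one given the past. Successive conditioning gives

$$\mathbb E_{p_\theta^X}\exp\Big\{-\frac\kappa2\sum_{t=1}^{n-1}(v^TQ^{-1/2}x_t)^2\Big\}\le(1+\kappa)^{-(n-1)/2}.$$

By the Donsker–Varadhan inequality,

$$\frac\kappa2\,v^TQ^{-1/2}MQ^{-1/2}v\ge\frac{n-1}2\log(1+\kappa)-C\tau.$$

The right side exceeds one when $\kappa$ is a sufficiently large fixed power of $n$. Hence $M\succeq n^{-C}Q$.

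Finally,

$$Y_{t+i}-BA^ix_t=(Y_{t+i}-Bx_{t+i})+\sum_{l=1}^iBA^{i-l}(x_{t+l}-Ax_{t+l-1}).$$

Part (a) applies because $\ell\ge\widehat\ell$. Combined with the bound on $\mathcal R$, it gives (S6). ∎

**Lemma 3.** *On $\mathcal E_0$, every $q_X$ satisfies*

$$\Pi\{\theta\in\Theta_n:\widehat\ell(\theta;q_X)\ge-\tau\}\le n^Ce^{-n(d+m)h}.$$

*Proof.* Call this set $S$, take $\theta\in S$, and put $\widetilde M=Q^{-1/2}MQ^{-1/2}$. We first show that

$$\det\widetilde M\ge n^{-C}e^{2nh}. \tag{S7}$$

If $k=0$, this follows from Lemma 2(b). Otherwise, let $\mathcal Y$ be the $dm\times k_0$ matrix whose columns are the stacked vectors $(Y_t,\dots,Y_{t+d-1})$ at times $t=n-d-j$, for $0\le j<k_0$.

Let $O_\theta$ stack the matrices $BA^iQ^{1/2}$ for $0\le i<d$. Lemma 2 gives $\|O_\theta\|\le n^C$ and

$$\mathcal Y\mathcal Y^T\preceq2O_\theta\widetilde MO_\theta^T+n^CI.$$

Using $\widetilde M\succeq n^{-C}I$ in the last step, we obtain

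$$\det(I+\mathcal Y\mathcal Y^T)\le n^C\det\big(I+\widetilde M^{1/2}O_\theta^TO_\theta\widetilde M^{1/2}\big)\le n^C\det\widetilde M. \tag{S8}$$

Let $O_*$ stack $B_eF^i$ for $0\le i<d$. This matrix is injective by observability. By (S1) and (S4),

$$\|\mathcal Y-\mathcal Y_0\|\le n^C,\qquad\text{where }\ \mathcal Y_0=O_*T_Z\begin{pmatrix}F_0^{n-d}V_0\\0\end{pmatrix}.$$

Thus $I+\mathcal Y_0\mathcal Y_0^T\preceq n^C(I+\mathcal Y\mathcal Y^T)$. The least singular value of $O_*T_Z$ is at least $n^{-C}$, so

$$\det(I+\mathcal Y_0\mathcal Y_0^T)\ge\det(\mathcal Y_0^T\mathcal Y_0)\ge n^{-C}e^{2nh}.$$

Together with (S8), this proves (S7).

Now fix $(Q,R)$ for which the corresponding section of $S$ is nonempty, and fix $(A',B')$ in that section. By the bound on $\mathcal R$ and the triangle inequality, every $(A,B)$ in the section satisfies

$$\|Q^{-1/2}(A-A')M^{1/2}\|_F\le n^C,\qquad \|R^{-1/2}(B-B')M^{1/2}\|_F\le n^C.$$

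The Lebesgue measure of the section is therefore at most

$$n^C\frac{(\det Q\,\det R)^{d/2}}{(\det M)^{(d+m)/2}}=n^C\frac{(\det R)^{d/2}}{(\det Q)^{m/2}(\det\widetilde M)^{(d+m)/2}}\le n^Ce^{-n(d+m)h}.$$

The last step uses Lemma 2(a), the definition of $\Theta_n$, and (S7). Under the prior, $(A,B)$ is independent of $(Q,R)$ and has bounded density. Integrating over $(Q,R)$ completes the proof. ∎

## D A Uniform Likelihood Bound

Put $c_1=\min\{1,(1-\beta)/\beta\}$.

**Lemma 4.** *There is an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $1-2n^{-s-1}$ on which every $\theta\in\Theta_n$ with $\ell(\theta)\ge-\tau$ satisfies*

$$\ell(\theta)\le n\Delta-c_1|\mathcal D_\beta(\theta)-n\Delta|+C\log n.$$

*Proof.* Define

$$\bar\Gamma_\theta=\Gamma_\theta+\mathcal O\mathcal O^T,\qquad w(\theta)=\tfrac12\log\det(I_k+\mathcal O^T\Gamma_\theta^{-1}\mathcal O).$$

Let $\bar\ell(\theta)$ and $\bar{\mathcal D}(\theta)$ be defined as $\ell(\theta)$ and $\mathcal D_\beta(\theta)$, with $\mathcal N(0,\bar\Gamma_\theta)$ in place of $p_\theta^{(n)}$. The true law remains $\mathcal N(0,\Gamma_*)$.

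*Step 1: comparison with the enlarged model.* We have $\log\det\bar\Gamma_\theta=\log\det\Gamma_\theta+2w$ and $\bar\Gamma_\theta^{-1}\preceq\Gamma_\theta^{-1}$. Hence

$$\ell\le\bar\ell+w. \tag{S9}$$

The Rényi divergence between centered Gaussian laws satisfies

$$2(1-\beta)\mathcal D_\beta=\log\det\{\beta\Gamma_*+(1-\beta)\Gamma_\theta\}-\beta\log\det\Gamma_*-(1-\beta)\log\det\Gamma_\theta.$$

Subtracting this from the same formula for $\bar{\mathcal D}$ gives

$$2(1-\beta)(\bar{\mathcal D}+w-\mathcal D_\beta)=\log\det\Big(I_k+(1-\beta)\mathcal O^T\{\beta\Gamma_*+(1-\beta)\Gamma_\theta\}^{-1}\mathcal O\Big).$$

By (S2), $\|\mathcal O^T\Gamma_*^{-1}\mathcal O\|\le n^C$. Therefore,

$$|\mathcal D_\beta-\bar{\mathcal D}-w|\le C\log n. \tag{S10}$$

*Step 2: concentration in the enlarged model.* Put $\eta=\Gamma_*^{-1/2}Y$ and $P_\theta=\Gamma_*^{1/2}\bar\Gamma_\theta^{-1}\Gamma_*^{1/2}$. On $\Theta_n$, we have $\bar\Gamma_\theta\succeq n^{-2}(I+\mathcal O\mathcal O^T)$, so (S2) gives $0\preceq P_\theta\preceq n^CI$. Direct calculation shows that

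$$\beta\bar\ell+(1-\beta)\bar{\mathcal D}=g(P_\theta),\qquad g(P)=\tfrac12\log\det\{\beta P+(1-\beta)I\}-\tfrac\beta2\eta^T(P-I)\eta.$$

For each fixed $P\succeq0$, we have $\mathbb Ee^{g(P)}=1$. On $\mathcal E_0$, the function $g$ is $CN$-Lipschitz in operator norm on the positive semidefinite cone.

The entries of $\Gamma_\theta$ are polynomials in $\theta$ of degree at most $2n+1$. By Cramer's rule, $(P_\theta)_{ij}=f_{ij}(\theta)/f_0(\theta)$, where $f_0=\det\bar\Gamma_\theta>0$ and all degrees are at most $N(2n+1)$. Consider the polynomials

$$f_{ij}-tf_0,\qquad i,j\le N,\quad t\in n^{-3}\mathbb Z\cap[-n^C-1,\,n^C+1].$$

The number of variables is fixed, so these polynomials realize at most $n^C$ sign vectors. Choose one nonrandom representative in $\Theta_n$ for each sign vector attained there. Parameters with the same sign vector satisfy $\|P_\theta-P_{\theta'}\|\le Nn^{-3}$.

By Markov's inequality and a union bound, $g\le C\log n$ at all representatives with probability at least $1-n^{-s-1}$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$. The Lipschitz bound gives, on $\mathcal E$,

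$$\bar\ell(\theta)\le-c_1\bar{\mathcal D}(\theta)+C\log n\qquad\text{for all }\theta\in\Theta_n. \tag{S11}$$

*Step 3: the cost of enlargement.* Let $\sigma(y_1,\dots,y_n)=(0,y_1,\dots,y_{n-1})$. The quantity $\|y\|_\theta$ is the least Euclidean norm of a standardized noise sequence that produces output $y$ in model (1). Delaying the noise sequence delays the output and does not increase the norm of the noise. Hence

$$\|\sigma y\|_\theta\le\|y\|_\theta.$$

Suppose $\theta\in\Theta_n$ and $\ell(\theta)\ge-\tau$. By Lemma 2(a) and (S4),

$$\|\mathcal OZ\|_\theta\le\|Y\|_\theta+n|U|\le n^C.$$

For $0\le j<k_0$, the vector $\mathcal OF^{-j}Z-\sigma^j\mathcal OZ$ is supported on the first $j$ times and has Euclidean norm at most $C|Z|$. Thus $\|\mathcal OF^{-j}Z\|_\theta\le n^C$. Also, $\sum_{j\ge0}\|F_1^{-j}\|^2<\infty$ gives $|\mathcal O(0,F_1^{-n}v)|\le C|v|$.

Set $\Xi=T_Z\operatorname{diag}(V_0,F_1^{-n})$. Its first $k_0$ columns are the vectors $F^{-j}Z$, and the others have the form $(0,F_1^{-n}v)$ with $|v|=1$. Hence $\|\Xi\|+\|\Gamma_\theta^{-1/2}\mathcal O\Xi\|\le n^C$, and

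$$e^{2w}(\det\Xi)^2=\det\big(\Xi^T\Xi+\Xi^T\mathcal O^T\Gamma_\theta^{-1}\mathcal O\Xi\big)\le n^C.$$

Since $|\det\Xi|\ge n^{-C}e^{-n\Delta}$, we obtain

$$w\le n\Delta+C\log n. \tag{S12}$$

*Step 4: conclusion.* By (S12), $w\le n\Delta-c_1|w-n\Delta|+C\log n$. Combining this with (S9) and (S11) gives

$$\ell\le n\Delta-c_1\big(|w-n\Delta|+\bar{\mathcal D}\big)+C\log n.$$

The lemma follows from (S10) and $\bar{\mathcal D}\ge0$. ∎

## E Upper Bound on the Variational Objective

**Lemma 5.** *On $\mathcal E_0$, we have $J^*\le n(d+m)h-\alpha n\Delta+C\log n$.*

*Proof.* We construct a member of $\mathcal Q$ for each outcome in $\mathcal E_0$. It may depend on $Z$, since it serves only to bound an infimum.

*Step 1: a Doob transform.* The transformation in this step is the classical reflection of unstable poles. Let $\Phi x$ be the last $k-k_0$ coordinates of $T_Z^{-1}x^e$. The map $\Phi$ is onto, $\Phi A^*=F_1\Phi$, and $\Phi\bar X_t=0$ by (S1). Put

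$$Q_1=\Phi Q^*\Phi^T,\qquad V=\sum_{t\ge1}F_1^{-t}Q_1(F_1^{-t})^T,\qquad K=\Phi^TV^{-1}\Phi,$$

with $K=0$ if $k=k_0$. Since $V+Q_1=F_1VF_1^T$,

$$\det\big(I+(Q^*)^{1/2}K(Q^*)^{1/2}\big)=\frac{\det(V+Q_1)}{\det V}=e^{2\Delta}.$$

In particular, $0\preceq K\preceq CI$ uniformly in $Z$.

Let $\varphi(x)=e^{-x^TKx/2}$. If $x'\sim\mathcal N(A^*x,Q^*)$, then $\Phi x'\sim\mathcal N(F_1\Phi x,Q_1)$. Gaussian integration gives

$$\mathbb E\varphi(x')=\Big(\frac{\det V}{\det(V+Q_1)}\Big)^{1/2}\exp\Big\{-\tfrac12(F_1\Phi x)^T(V+Q_1)^{-1}F_1\Phi x\Big\}=e^{-\Delta}\varphi(x).$$

Multiplying the true transition density by $e^\Delta\varphi(x')/\varphi(x)$ therefore yields another transition density. Completing the square identifies it as $\mathcal N(A'x,Q')$, where

$$Q'=\big((Q^*)^{-1}+K\big)^{-1},\qquad A'=Q'(Q^*)^{-1}A^*.$$

For $\theta'=(A',B^*,Q',R^*)$, the factors telescope:

$$p_{\theta'}(x^n,y^n)=e^{n\Delta}\varphi(x_n)\,p_{\theta^*}(x^n,y^n).$$

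Since $\Phi x$ depends only on $x^e$ and $\Phi\bar X_n=0$, we have $x_n^TKx_n\le C|x_n^e-F^nZ|^2$. By (S5),

$$\widehat\ell(\theta';q^*)=n\Delta-\tfrac12\mathbb E_{q^*}x_n^TKx_n\ge n\Delta-C\log n. \tag{S13}$$

*Step 2: restoring diagonal covariance.* Let $G$ be $(Q')^{-1/2}$ followed by an orthogonal map, chosen so that

$$M^\circ=\sum_{t=1}^n\mathbb E_{q^*}(Gx_t)(Gx_t)^T$$

is diagonal. Let $q_X^\circ$ be the law of $(Gx_t)_{t\le n}$ under $q^*$, which is a Gaussian Markov chain. Set

$$\theta^\circ=(A^\circ,B^\circ,I,R^*)=(GA'G^{-1},B^*G^{-1},I,R^*).$$

Both $G$ and $G^{-1}$ are bounded by $C$. Hence $\theta^\circ$ lies in a nonrandom compact subset of $\Theta$, and $\theta^\circ\in\Theta_n$. Invariance under changes of state coordinates gives $\widehat\ell(\theta^\circ;q_X^\circ)=\widehat\ell(\theta';q^*)$.

Define the $d\times k_0$ matrix $\Omega$ by $\Omega v=(T_Z(F_0^nv,0),0)$. By (S1), $\bar X_t=\Omega F_0^{t-n}v_0$, so $\sum_{t\le n}\bar X_t\bar X_t^T\preceq C\Omega\Omega^T$. By (S4) and $\|F_0^{-n}\|\le C$, we also have $I+\Omega^T\Omega\preceq n^C(F_0^n)^TF_0^n$. Together with (S5), these bounds give

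$$\det(I+M^\circ)\le n^C\det(I+\Omega^T\Omega)\le n^Ce^{2nh}. \tag{S14}$$

*Step 3: a trial distribution.* Let $\mathcal B$ be the box in which each variance is within $n^{-2}$ of its value at $\theta^\circ$, and

$$|A_{ij}-A^\circ_{ij}|\le\frac{n^{-2}}{\sqrt{1+M^\circ_{jj}}},\qquad |B_{ij}-B^\circ_{ij}|\le\frac{n^{-2}}{\sqrt{1+M^\circ_{jj}}}.$$

The prior density is bounded below on compact sets. By (S14),

$$\Pi(\mathcal B)\ge n^{-C}\det(I+M^\circ)^{-(d+m)/2}\ge n^{-C}e^{-n(d+m)h}.$$

Lemma 2(b) and (S13) give $\mathcal R(\theta^\circ;q_X^\circ)\le C\tau$. For $\theta\in\mathcal B$, the triangle inequality yields

$$\mathcal R(\theta;q_X^\circ)\le(1+Cn^{-2})\Big(\sqrt{\mathcal R(\theta^\circ;q_X^\circ)}+Cn^{-2}\Big)^2\le\mathcal R(\theta^\circ;q_X^\circ)+C.$$

The log-determinant terms of the joint likelihood change by at most $C/n$ on $\mathcal B$. Hence $\widehat\ell(\theta;q_X^\circ)\ge n\Delta-C\log n$ throughout $\mathcal B$.

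The restricted prior $\Pi(\cdot\mid\mathcal B)$ has independent coordinates, and its KL divergence from $\Pi$ is $-\log\Pi(\mathcal B)$. Substituting $\Pi(\cdot\mid\mathcal B)\otimes q_X^\circ$ into (2) proves the lemma. ∎

## F Proof of Theorem 2

The function $t\mapsto(1-t)\mathcal D_t(\theta)$ is concave and nonnegative on $(0,1)$. Hence there is $c\in(0,\alpha c_1]$, depending only on $\alpha$ and $\beta$, such that $c\mathcal D_\beta\le(1-\alpha/2)\mathcal D_{\alpha/2}$. We apply Theorem 1(c) on the event $\mathcal E$ of Lemma 4, with

$$L=c|\mathcal D_\beta-n\Delta|,\qquad \gamma=cn\Delta,\qquad H=n(d+m)h-C\log n,\qquad r=\alpha n\Delta+C\log n.$$

Lemmas 3 and 4 give (C1) and (C2).

For (C3), put $\omega=\operatorname{tr}Q^{-1}+\operatorname{tr}R^{-1}$. Under the prior, this is a sum of independent gamma variables, so $\int e^{c_0\omega}d\Pi<\infty$ for some $c_0>0$. On $\Theta_n^c$, we have $\omega>n^2$. By (S3) and $\Gamma_\theta\succeq\omega^{-1}I$,

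$$\ell(\theta)\le C\tau+\tfrac N2\log\omega\le c_0\omega=:u(\theta)$$

on that set for all large $n$. Moreover,

$$\int_{\Theta_n^c}e^{\alpha u/2}d\Pi\le e^{-c_0n^2/2}\int e^{c_0\omega}d\Pi\le e^{-\alpha\tau/2}.$$

We have $\gamma+H-r=O(n)$, whereas $\tau=n\log n$. The additional failure probability in Theorem 1(c) is therefore at most $n^{-s-1}$ for large $n$. With probability at least $1-n^{-s}$, the event $\mathcal E$ holds and every product $q$ satisfies

$$c\int|\mathcal D_\beta-n\Delta|\,dq_\theta\le J(q)-n\{(d+m)h-\alpha\Delta\}+C\log n. \tag{S15}$$

The left side is nonnegative, which gives the lower bound on $J^*$ in (8). Lemma 5 gives the upper bound. It also bounds the right side of (S15) by $J(q)-J^*+C\log n$. Dividing by $cn$ proves (7). ∎

## G Proofs of the Corollaries

**Proof of Corollary 2.** Apply Theorem 2 with $s=2$ and use the Borel–Cantelli lemma. By (6), $\Delta=0$ exactly when every explosive eigenvalue of $A_o$ has a single Jordan block. The first two sufficient conditions are immediate. If $m=1$, a two-dimensional eigenspace of $A_o$ would contain an eigenvector annihilated by the emission map, contradicting observability. ∎

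**Proof of Corollary 3.** Work on $\mathcal E$, and take $\theta\in\Theta_n$ with $\ell(\theta)\ge-\tau$. Write $\chi(z)=\det(zI-A)=\sum_{i=0}^d\chi_iz^i$, so that $|\chi_i|\le C(1+\|A\|)^d$.

Apply (S6) with $q_X=p_\theta(\cdot\mid Y)$. Since $\chi(A)=0$,

$$\Big|\sum_{i=0}^d\chi_iY_{t+i}\Big|\le n^C(1+\|A\|)^d\qquad(1\le t\le n-d).$$

By (S4), a bound of the same form holds for $B_eF^t\chi(F)Z$. Take the $d$ consecutive times starting at $n-2d$. Injectivity of $O_*$, together with (S1) and (S4), gives

$$|F_0^{n-2d}\chi(F_0)v_0|\le n^C(1+\|A\|)^d.$$

The number $\lambda$ is an eigenvalue of $F_0$, and a corresponding left eigenvector does not annihilate the cyclic vector $v_0$. Multiplying by that eigenvector gives

$$|\chi(\lambda)|\le n^C(1+\|A\|)^d|\lambda|^{-n}.$$

Let $\mathcal A_n$ be the nonrandom set of parameters violating this inequality. On $\mathcal E$, it is disjoint from $\{\theta\in\Theta_n:\ell(\theta)\ge-\tau\}$.

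Apply Theorem 1(c) with $L=(\alpha\tau/4)\mathbf 1_{\mathcal A_n}$, $\gamma=\alpha\tau/4$, and the same $H,r,u$ as in Section F. Condition (C2) follows from this disjointness and Lemma 4. The additional failure probability is $e^{-\alpha\tau/4+O(n)}$. By Lemma 5,

$$(\alpha\tau/4)\,\widehat q_\theta(\mathcal A_n)\le C\log n,$$

which is the claim. ∎

**Proof of Corollary 1.** Here $\Delta=0$, so the risk bound follows from Theorem 2. If $|a^*|>1$ and $b^*\ne0$, Corollary 3 gives $|a-a^*|\le\epsilon_n(1+|a|)$ outside a set of $\widehat q_\theta$-mass at most $C/n$, where $\epsilon_n=n^C|a^*|^{-n}$. For large $n$, we have $\epsilon_n\le1/2$, and this inequality implies $|a-a^*|\le2\epsilon_n(1+|a^*|)$. ∎
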